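\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,natbib}
\usepackage[ruled]{algorithm2e}

\newtheorem{Def}{Definition}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cfull}{\mathcal{C}^{\mathrm{full}}}
\newcommand{\Cloo}{\mathcal{C}^{\mathrm{LOO}}}
\newcommand{\Ccal}{\mathcal{C}^{\mathrm{cal}}}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\clip}{clip}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}

\title{Stable Conformal Prediction without Inflation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Leave-one-out stable conformal prediction (\texttt{LOO-StabCP}) serves any number of test points with one model fit. It obtains valid coverage by adding twice the learner's stability bound $\tau$ to the radius, which can cost order $\tau$ in both coverage and length. We propose {\bf Cal}ibrated {\bf Stab}le {\bf C}onformal {\bf P}rediction (\texttt{Cal-StabCP}), which removes this first-order cost for black-box stable learners. It uses fewer than three fits on average, shared by all test points, and each fit omits $O(\log n)$ of the $n$ observations. Its coverage is at least $1-\alpha$ for all exchangeable data. For i.i.d.\ data with a bounded conditional density and $\tau\log^3n$ small, its coverage is also at most $1-\alpha+O(n^{-a})$ for any prescribed $a$, and it disagrees with full conformal with probability $\tilde O(\tau+1/n)$. With symmetric additive noise and estimation error $e_n$, its expected length, capped at a constant, exceeds that of full conformal by at most $\tilde O\{(\tau+1/n)(\tau+e_n+n^{-1/2})\}$. In contrast, we show that an excess length of order $\tau$ is unavoidable for valid methods that use only the predictions of one fit on the full training set.
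\end{abstract}

\section{Introduction}

\emph{Conformal prediction} (CP) turns the output of a learning algorithm into prediction sets that are valid in finite samples \citep{vovk2005}. We observe $\D=\{Z_i\}_{i=1}^n$ with $Z_i=(X_i,Y_i)$, together with test covariates $X_{n+1},\dots,X_{n+m}$. For a level $\alpha\in(0,1)$, we seek short sets $\C_j$ such that
\begin{equation}\label{eq:valid}
\pr(Y_{n+j}\in\C_j)\ge1-\alpha,\qquad j\in[m]=\{1,\dots,m\}.
\end{equation}

Full conformal uses every observation for both training and calibration, but it refits the model for each test point and each candidate response. Algorithmic stability \citep{bousquet2002} offers a shortcut. If one observation changes each score by at most $\tau$, then one fit determines all the refitted scores up to a known error. \citet{ndiaye2022} used this to reduce the cost to one fit per test point. The main theorem of \citet{lee2025} reduces it to one fit in total: the interval built from in-sample residuals satisfies \eqref{eq:valid} once its radius is increased by $2\tau$.

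Both results are proved by enclosing the full conformal set, so they pay for the worst perturbation that the bound allows, whether or not it occurs. This can consume most of the benefit of not splitting the data. In the linear simulation of \citet[Table 2]{lee2025} with a regularized learner, the mean length is $3.442$ for their method, against $3.300$ for full conformal and $3.455$ for split conformal.

In this paper we keep \eqref{eq:valid} and remove the first-order cost. We use the in-sample residuals to select a few observations near the target quantile, refit without them, and calibrate on those observations alone. The selection causes a bias. Our main idea is a signed mixture of selections that cancels this bias to any desired order, and that can be realized as an ordinary random set at a bounded expected cost.

Theorem~\ref{thm:main} gives a two-sided coverage guarantee. Theorems~\ref{thm:rate} and~\ref{thm:length} show that the excess coverage can be made smaller than any power of $n$, and that the excess length is of second order. Theorem~\ref{thm:lower} shows that the single fit of \citet{lee2025} cannot achieve this length, and that our distance to full conformal has the best possible dependence on $\tau$, up to logarithms.

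\section{Prior Works on Conformal Prediction (CP)}

Write $N=n+1$, $k_\alpha=\lceil(1-\alpha)N\rceil$ and $\D_j^y=\D\cup\{(X_{n+j},y)\}$. A permutation-invariant learner maps a sample $E$ to a predictor $\hat f_E$. The score of $z=(x,y)$ is $S(z;E)=|y-\hat f_E(x)|$. Put $\hat f=\hat f_\D$, and let $S_{(1)}\le\dots\le S_{(n)}$ be the sorted in-sample scores $S(Z_i;\D)$, with $S_{(N)}=\infty$. Every training and test point carries an independent uniform mark, which breaks ties whenever the scores of two points are compared. The notation $\tilde O$ hides powers of $\log n$.

{\bf Full and split conformal.}
The \texttt{FullCP} set $\Cfull_j$ contains $y$ if $(X_{n+j},y)$ has one of the $k_\alpha$ smallest scores in $\D_j^y$, under the model fitted to $\D_j^y$. For exchangeable data, its coverage is $k_\alpha/N$, even conditionally on the unordered sample $\D\cup\{Z_{n+j}\}$. \texttt{SplitCP} \citep{papadopoulos2002} needs one fit, but it withholds a whole calibration set from training.

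{\bf Stable conformal.}
\texttt{RO-StabCP} \citep{ndiaye2022} imputes the test response and bounds the effect of replacing it. \texttt{LOO-StabCP} \citep{lee2025} bounds the effect of omitting the test point. With a common bound $\tau_j$ for all $N$ scores, it returns
\[
\Cloo_j=\big[\hat f(X_{n+j})\pm(S_{(k_\alpha)}+2\tau_j)\big].
\]
Refitting on $\D_j^y$ moves the test score and the training quantile by at most $\tau_j$ each, so $\Cloo_j\supseteq\Cfull_j$. This is the proof of their Theorem~1, which also permits a separate bound for each score. For regularized kernel learners with sufficiently smooth losses, \citet{raza2026} obtain a tighter enclosing set from influence functions. We compare with their rates in Section~\ref{sec:examples}.

{\bf Other approximations.}
The jackknife+ \citep{barber2021}, the tournament correction \citep{bhatta2026} and rolling CP \citep{cheng2026} guarantee coverage $1-2\alpha$, and approach $1-\alpha$ under stability, up to error terms or inflation. The shortcut formula of \citet{amann2025} and the approximate leave-one-out method of \citet{cong2026} attain the nominal level asymptotically. \citet{cho2026} avoid splitting for differentially private learners. To our knowledge, no earlier result removes the order-$\tau$ cost for a general stable learner while keeping \eqref{eq:valid}, a bounded expected number of fits, and all but $O(\log n)$ of the training data.

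\section{Cal-StabCP: Calibrated Stable Conformal Prediction}

\subsection{Stability and general framework}

Our method deletes up to $K$ training points, so we need leave-one-out (LOO) stability at the corresponding sample sizes.

\begin{Def}[LOO Stability of Depth $K$]\label{def:stab}
A number $\tau_j$, computed without $Y_{n+j}$, is a \textbf{stability bound of depth $K$} if
\begin{equation}\label{eq:stab}
|S(z';E\cup\{z\})-S(z';E)|\le\tau_j
\end{equation}
for all $y$, all $z,z'\in\D_j^y$ and all $E\subseteq\D_j^y\setminus\{z\}$ with $|E|\ge n-K$. A learner is \textbf{uniformly $\tau$-stable} if \eqref{eq:stab} holds with a constant $\tau$ for all points $z,z'$ and all samples $E$ with $n/2\le|E|\le n$.
\end{Def}

Depth $0$ is the condition of \citet{lee2025}. For uniform bounds, the extra depth costs at most a factor of two. Indeed, suppose that \eqref{eq:stab} holds with a constant $\tau$ for all $z,z'$ and all $E$ of size exactly $n$. Pad smaller samples to size $n$ with copies of a fixed point. Adding an observation to such a sample replaces one padding point, so the padded learner is uniformly $2\tau$-stable. It has the same $\hat f$ and the same $\Cfull_j$.

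{\bf Elimination sets.}
Given $A\subseteq[n]$, let $I$ be the set of training points whose in-sample ranks lie in $A$. Repeat the following until $I$ is empty. Fit on $\D\setminus I$, find the point $z\in I$ with the smallest score under this fit, record the interval
\[
\{y:S((x,y);\D\setminus I)\le S(z;\D\setminus I)\},
\]
and remove $z$ from $I$. Let $\C_A(x)$ be the union of the recorded intervals. This takes $|A|$ fits, none of which depends on $x$. For a finite $A\subset\Z$, we set $\C_A=\mathbb R$ if $A$ has an element above $n$, and $\C_A=\C_{A\cap[n]}$ otherwise, with $\C_\emptyset=\emptyset$.

These sets are instances of the sequentially determined blocks of \citet{fraser1951} and \citet{kemperman1956}. The classical coverage calculation does not apply to them, because $I$ is selected using a model trained on all of $\D$.

{\bf Weights.}
Choose integers $1\le K<n$ and $2\le b\le n$, and a number $\theta\in(0,1/5]$. Set
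\begin{equation}\label{eq:eps}
B=(K+2)b,\qquad\eta=\frac\theta B,\qquad
\epsilon=\frac{2B}{N}\cdot\frac{(2\theta)^K}{(K+1)!},
\end{equation}
and assume $\epsilon<\alpha$. Let $g$ be the probability mass function of $R=R_0+L_1+\dots+L_K$. Here the terms are independent, $\pr(L_i=k)\propto(1+\eta)^{-|k|}$ on $\Z$, and $R_0\in\{\lfloor t\rfloor,\lfloor t\rfloor+1\}$ has mean $t$. With $\clip(r)=\min\{\max(r,0),N\}$, we choose $t$ so that
\begin{equation}\label{eq:center}
\E\clip(R)=(1-\alpha+\epsilon)N.
\end{equation}
This is possible because the left side increases continuously from $0$ to $N$ with $t$.

A \emph{cluster} is a set $A\subset\Z$ with $1\le|A|\le K$ and $\max A-\min A\le B$. Writing $\Delta g(u)=g(u+1)-g(u)$, we give it the signed weight
\[
\omega(A)=\begin{cases}\Delta^{|A|-1}g(\max A-B),&|A|<K,\\ \Delta^{K-1}g(\min A),&|A|=K.\end{cases}
\]
Let $\omega^-(r)$ be the sum of $|\omega(A)|$ over clusters with maximum $r$ and negative weight. Define
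\begin{equation}\label{eq:pi}
\pi(\{r\})=\omega(\{r\})-\omega^-(r-2B)-\omega^-(r+2B),\qquad
\pi(A)=|\omega(A)|\quad\text{for }|A|\ge2.
\end{equation}
Lemma~\ref{lem:weights} shows that $\pi$ is a probability distribution on clusters. It does not depend on the data. Algorithm~\ref{alg:cal} states our method, and Table~\ref{tab:cost} compares its cost with earlier ones.

\begin{algorithm}[h]
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\caption{(\texttt{Cal-StabCP}) Calibrated Stable Conformal Prediction Set}\label{alg:cal}
\Input{Data $\D$, covariates $\{X_{n+j}\}_{j=1}^m$, bounds $\{\tau_j\}_{j=1}^m$, level $\alpha$, parameters $K,b,\theta$.}
\Output{Sets $\Ccal_1,\dots,\Ccal_m$.}
\BlankLine
1. Fit $\hat f$, sort the in-sample scores, and compute $G=\min_{1\le u\le n-b+1}(S_{(u+b-1)}-S_{(u)})$\;
2. Draw $A\sim\pi$ independently of the data, and put $r=\max A$\;
3. If $\omega(A)>0$, set $\C^\circ=\C_A$. Otherwise set $\C^\circ=\C_{\{r-2B\}}\cup(\C_{\{r+2B\}}\setminus\C_A)$\;
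\For{$j\in[m]$}{
4. (Spacing check.) If $G>(2K+4)\tau_j$, return $\Ccal_j=\C^\circ(X_{n+j})$. Otherwise return $\Ccal_j=\C^\circ(X_{n+j})\cup\Cloo_j$\;
}
\end{algorithm}

With probability at least $1-2\theta$, the cluster is a singleton $\{r\}$. For $r\in[n]$, the set $\C^\circ$ then has a simple form. We refit without the observation of rank $r$, and use its held-out residual as the radius around the refitted prediction. When $K=1$, the cluster is always a singleton. In the other cases $\C^\circ(x)$ is a union of at most $K+2$ intervals.

\begin{table}[h]
\centering\small
\begin{tabular}{lccccc}
\toprule
&\texttt{FullCP}&\texttt{SplitCP}&\texttt{RO-StabCP}&\texttt{LOO-StabCP}&\texttt{Cal-StabCP}\\
\midrule
Model fits&$m\times$ grid size&$1$&$m$&$1$&$<3$ on average\\
Points withheld&$0$&calibration set&$0$&$0$&$\le K$\\
Stability inflation&no&no&always&always&if the check fails\\
\bottomrule
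\end{tabular}
\caption{Cost of answering $m$ prediction requests.}\label{tab:cost}
\end{table}

\begin{Thm}\label{thm:main}
Suppose that $Z_1,\dots,Z_n,Z_{n+j}$ are exchangeable and that $\tau_j$ is a stability bound of depth $K$. Then
\[
1-\alpha\ \le\ \pr(Y_{n+j}\in\Ccal_j)\ \le\ 1-\alpha+2\epsilon+\pr\{G\le(2K+4)\tau_j\},
\]
with $\epsilon$ as in \eqref{eq:eps}. For all test points together, the algorithm uses at most $K+3$ fits, and at most $2+4.5\theta<3$ fits in expectation. Each fit uses at least $n-K$ points of $\D$.
\end{Thm}

The error $\epsilon$ decreases factorially in $K$, while the expected cost stays bounded. The reason is a counting identity. In any group of $K+1$ points of the augmented sample, exactly one is missed by the elimination set of the other $K$. Applied to the points above a cut in rank, this determines the total number of misses, except for groups lying entirely near the cut. A discrete Taylor formula writes the coverage as a combination of these counts, with the small coefficients $\Delta^Kg$. Members far below the top of a group do not affect the outcome. Summing them out leaves the weights $\omega$, which are concentrated on small clusters.

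For $K=1$, the counting identity is the tournament identity behind the jackknife+ \citep{barber2021}. Cancelling bias by signed combinations is in the spirit of the higher-order jackknife \citep{schucany1971}, and sampling the correction terms to control cost is in the spirit of \citet{rhee2015}.

The proof does not use the particular form of the score. Moreover, $\C^\circ$ does not depend on $\tau_j$. Its coverage lies in $[1-\alpha,1-\alpha+2\epsilon]$ on every sample whose \emph{realized ranks} are stable, whether or not a bound is known; see \eqref{eq:regular} and \eqref{eq:core}.

\subsection{Accuracy relative to full conformal}

Accurate coverage alone is easy to obtain, for instance by randomized split conformal. We now show that the spacing check rarely fails, and that our method combines accurate coverage with closeness to \texttt{FullCP}.

\begin{Thm}\label{thm:rate}
Suppose: 1) the data are i.i.d.; 2) $Y$ has a conditional density given $X$ that is bounded by $M/2$, where $M\ge1$; and 3) the learner is uniformly $\tau$-stable, and $\tau_j=\tau$. For $\delta\in(0,1/n]$, take
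\[
\ell=\lceil\log(n/\delta)\rceil+1,\qquad b=\lceil\ell(2+33Mn\tau)\rceil,\qquad K\le\ell,\qquad w=\frac{\ell B}{\theta N}.
\]
If $w<\min(\alpha,1-\alpha)/4$, then the spacing check fails with probability at most $\delta$, and
\[
1-\alpha\le\pr(Y_{n+j}\in\Ccal_j)\le1-\alpha+2\epsilon+\delta,\qquad
\pr(Y_{n+j}\in\Ccal_j\triangle\Cfull_j)\le22w.
\]
For $K=\ell$ and $\theta=1/5$, we have $2\epsilon\le\delta$ and $w=O\{\ell^3(M\tau+1/n)\}$.
\end{Thm}

The constant $M$ is used only for tuning. A wrong value cannot break \eqref{eq:valid}, by Theorem~\ref{thm:main}.

To study length, we use symmetric additive noise and a sup-norm error bound, as in \citet{lei2018}. Since $\Ccal_j$ equals $\mathbb R$ with a small probability, we measure length by $|\C|_\Lambda=\min\{\mathrm{Leb}(\C),\Lambda\}$ for a fixed cap $\Lambda$. The proof shows that the cap is inactive with probability at least $1-4\delta$.

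\begin{Thm}\label{thm:length}
In the setting of Theorem~\ref{thm:rate}, suppose also: 1) $Y=\mu(X)+\xi$, where $\xi$ is independent of $X$ and has a symmetric density $p$; 2) $p$ is positive and Lipschitz near the point $q$ with $\pr(|\xi|\le q)=1-\alpha$; and 3) $\pr(\|\hat f-\mu\|_\infty>e_n)\le\delta$. Fix $\Lambda>2q$ and put $d=w+e_n+\sqrt{\ell/n}$. There are $c_0,c>0$, depending only on $(\alpha,p,\Lambda)$, such that if $d\le c_0$, then
\[
\E|\Ccal_j|_\Lambda\le\E|\Cfull_j|_\Lambda+c\,(wd+\epsilon+\delta).
\]
\end{Thm}

Write $\bar\tau=\tau+1/n$, fix $M$, and take $\delta=n^{-a}$ with $a\ge2$, $K=\ell$ and $\theta=1/5$. The two theorems give
\begin{equation}\label{eq:summary}
\text{excess coverage}\le2n^{-a},\qquad
\text{excess length}\le\tilde O\{\bar\tau(\bar\tau+e_n+n^{-1/2})\}.
\end{equation}
For \texttt{LOO-StabCP}, both quantities can be of order $\tau$. For example, if the bound $\tau$ is loose by a factor of two, then $\Cloo_j$ is longer than $\Cfull_j$ by at least $2\tau$ on every sample, provided $k_\alpha\le n$. Our two-fit interval already improves the order of the excess coverage: $K=1$ and $\theta=\bar\tau^{1/3}/5$ give $\tilde O(\bar\tau^{4/3})$, with $w=\tilde O(\bar\tau^{2/3})$.

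\subsection{Lower bounds}

The next theorem allows randomized methods that know $\tau$.

\begin{Thm}\label{thm:lower}
(a) Let $0<\tau\le1$, $\Lambda\ge4$ and $k_\alpha\le n$. Suppose that a method computes $\C$ from $\D$, $X_{n+1}$ and $\hat f(X_1),\dots,\hat f(X_{n+1})$, and that it satisfies \eqref{eq:valid} for all i.i.d.\ data on $\mathbb N\times\mathbb R$ and all uniformly $\tau$-stable learners. Then
\[
\sup\big(\E|\C|_\Lambda-\E|\Cfull_1|_\Lambda\big)\ge2(1-\alpha)\tau-2/N.
\]
The supremum is over models $Y=\mu(X)+\xi$, with $\xi\sim\mathrm{Unif}[-1,1]$ independent of $X$, and with the learner that always returns $\mu$.

(b) Let $0<\tau\le\min(\alpha,1-\alpha)/4$, and let $n$ exceed a constant depending only on $\alpha$. Let the data be i.i.d., with $Y\sim\mathrm{Unif}[-1,1]$ independent of $X$. For any method that calls the learner only on subsets of $\D$, however often, there is a uniformly $\tau$-stable learner with $\pr(Y_{n+1}\in\C\triangle\Cfull_1)\ge\tau/4$.
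\end{Thm}

On the instances in part (a), Theorem~\ref{thm:length} applies uniformly with $e_n=0$. So for $\tau=n^{-\gamma}$ with $0<\gamma<1$, the excess length of \texttt{Cal-StabCP} is smaller, by a power of $n$, than the worst-case excess of every valid method using the same information as \texttt{LOO-StabCP}. Part (b) shows that the distance bound in Theorem~\ref{thm:rate}, with $\theta=1/5$, is optimal up to logarithms when $\tau\ge1/n$. The gain in \eqref{eq:summary} therefore has to come from cancellation between the two parts of $\Ccal_j\triangle\Cfull_j$, which an enclosing set cannot provide.

\subsection{LOO Stable Algorithms}\label{sec:examples}

In both examples, the loss is convex and $\rho$-Lipschitz in the model parameter, and the prediction is $\nu$-Lipschitz in that parameter, uniformly over data points.

\subsubsection{Example 1: Regularized Loss Minimization (RLM)}

Suppose that we minimize the average loss plus a $\lambda$-strongly convex penalty. By Theorem~2 of \citet{lee2025} and its proof, adding a point to a sample $E$ moves the parameter by at most $4\rho/\{\lambda(|E|+1)\}$. Hence RLM is uniformly $\tau$-stable with $\tau=8\nu\rho/(\lambda n)$. For $\lambda\asymp n^{-\beta}$, the bounds \eqref{eq:summary} hold with $\bar\tau\asymp n^{\beta-1}$, for every $\beta\in[0,1)$ and without differentiability of the loss.

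The influence-function method of \citet{raza2026} has score error of order $n^{\beta-1+\min(2\beta-1,0)}$. It needs a smooth loss, and it improves on $\tau$ only for $\beta<1/2$. In that range its length bound can be smaller than ours, since it exploits the structure of the learner.

\subsubsection{Example 2: Stochastic Gradient Descent (SGD)}

Suppose that the gradient of the loss is $\varphi$-Lipschitz and that the step size is at most $2/\varphi$. Add to the mark of each observation an independent uniform time stamp for each epoch, and visit the observations in stamp order. This is SGD with random reshuffling, written as a permutation-invariant function of the marked sample. Deleting an observation skips its updates, which is the coupling used in Theorem~3 of \citet{lee2025}. Their bound gives uniform stability with $\tau=\nu\rho\times(\text{number of epochs})\times(\text{step size})$, so our theorems apply.

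\section{Conclusion and Future Work}

The first-order inflation in stable conformal prediction is necessary with one full-data fit, and fewer than two additional fits on average remove it. Our method is randomized, need not return an interval when $K>1$, and is not shorter than \texttt{LOO-StabCP} on every sample. We have not evaluated it numerically, and the tuning in Theorem~\ref{thm:rate} is intended for large $n$. It remains open whether the logarithmic factors can be removed, and whether \eqref{eq:summary} can be attained at the same cost by a single interval.

\appendix

\section{Useful Lemmas}

For a finite nonempty $A\subset\Z$, write $\bar A=A\cap[\max A-B,\max A]$.

\begin{Lem}\label{lem:weights}
(i) For $0\le k\le K$, $|\Delta^kg|\le\eta^kg$ pointwise. Also $g(u)\le e^{\eta|u-u'|}g(u')$ for all $u,u'$.

(ii) For every cluster $A_0$ and every $r\in\Z$,
\[
\omega(A_0)=\sum_{A\subset\Z:\ |A|=K,\ \bar A=A_0}\Delta^{K-1}g(\min A),\qquad
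\sum_{\text{clusters }A:\ \max A=r}\omega(A)=g(r).
\]

(iii) $\pi$ is a probability distribution. It satisfies $\pi(\max A=r)\le e^{2\theta}g(r)$, and $\pi(|A|=k+1)\le e^\theta\theta^k/k!$ for $k\ge1$.
\end{Lem}

\begin{proof}
(i) The mass function $h$ of $L_1$ satisfies $|\Delta h|\le\eta h$ and $h(u\pm1)\le(1+\eta)h(u)$. The function $g$ is the convolution of $K$ copies of $h$ with the law of $R_0$. Placing one difference on each of $k$ copies gives the first claim. Shifting one copy gives the second.

(ii) If $f:\Z\to\mathbb R$ decays exponentially, then $\sum_{s<u}\Delta f(s)=f(u)$. Summing over the smallest element first and using induction gives
\begin{equation}\label{eq:taylor}
\sum_{A'\subset\Z\cap(-\infty,u),\ |A'|=k}\Delta^kf(\min A')=f(u),\qquad k\ge1.
\end{equation}
If $|A_0|=K$, the first identity is the definition of $\omega$. Otherwise, the sets $A$ in the sum are $A_0\cup A'$, where $A'$ consists of $K-|A_0|$ integers below $\max A_0-B$. Apply \eqref{eq:taylor} with $f=\Delta^{|A_0|-1}g$.

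By the first identity, the second sum equals the sum of $\Delta^{K-1}g(\min A)$ over all $K$-sets with maximum $r$. This is $g(r)$, trivially if $K=1$ and by \eqref{eq:taylor} otherwise.

(iii) For $K=1$ we have $\pi(\{r\})=g(r)$, so let $K\ge2$. For $k<K$, there are $\binom Bk$ clusters of size $k+1$ with maximum $r$. By (i),
\begin{equation}\label{eq:mass}
\sum_{\max A=r,\ |A|=k+1}|\omega(A)|\le\frac{\theta^k}{k!}\max_{r-B\le u\le r}g(u)\le\frac{\theta^k}{k!}e^\theta g(r).
\end{equation}
Singletons have positive weight, so $\omega^-(r)\le(e^\theta-1)\max_{r-B\le u\le r}g(u)$. Using (i) and $\theta\le1/5$,
\[
\omega^-(r-2B)+\omega^-(r+2B)\le(e^\theta-1)(e^{2\theta}+e^{3\theta})\,g(r-B)\le\tfrac34\,\omega(\{r\}).
\]
Thus $\pi\ge0$. Its total mass is $\sum_A|\omega(A)|-2\sum_r\omega^-(r)=\sum_A\omega(A)=1$, by (ii). The two bounds follow from $\pi\le|\omega|$ and \eqref{eq:mass}.
\end{proof}

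For the remaining lemmas, fix the unordered sample of $N$ marked points $\D\cup\{Z_{n+j}\}$. Label its points $1,\dots,N$ in increasing order of their scores under the fit to all $N$ points. For $H\subseteq[N]$, let $\prec_H$ be the order of the scores of all $N$ points under the fit that omits $H$. Call the sample \emph{regular} if
\begin{equation}\label{eq:regular}
i'-i\ge b\quad\Longrightarrow\quad i\prec_Hi'\qquad\text{for all $H$ with }|H|\le K+1.
\end{equation}
Define $\tp(\{i\})=i$. For $|H|\ge2$, define $\tp(H)=\tp(H\setminus\{i\})$, where $i$ is the $\prec_H$-smallest element of $H$.

Suppose that label $v$ is the test point. The in-sample rank $\sigma_v(i)\in[n]$ of a label $i\ne v$ is then its position in $[N]\setminus\{v\}$ under $\prec_{\{v\}}$. Let $T_v(A)$ be the indicator that $\C_A$, computed from the other $n$ points, does not cover point $v$.

\begin{Lem}\label{lem:top}
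For $A\subseteq[n]$ with $|A|\le K$, we have $T_v(A)=\one\{\tp(\sigma_v^{-1}(A)\cup\{v\})=v\}$.
\end{Lem}

\begin{proof}
When the construction of $\C_A$ holds out the set $I$, its fit omits exactly $H=I\cup\{v\}$. The interval recorded at this step covers $v$ if and only if $v$ is the $\prec_H$-smallest element of $H$. If it is not, the construction and the recursion for $\tp$ remove the same element. So no interval covers $v$ exactly when $v$ is the last element left.
\end{proof}

\begin{Lem}\label{lem:local}
Suppose that the sample is regular.

(i) If $1\le|H|\le K+1$, then $\tp(H)=\tp\big(H\cap(\max H-Kb,\max H]\big)$.

(ii) $|\sigma_v(i)-i|\le b$ for all $i\ne v$.

(iii) If $A\subset\Z$, $1\le|A|\le K$ and $r=\max A$, then $T_v(A)=T_v(\bar A)$ and
\[
\one\{v>r+B\}\le T_v(A)\le\one\{v>r-B\}.
\]
\end{Lem}

\begin{proof}
(i) Call the intersection $H_0$, and assume $H_0\ne H$. The elements of $H$ from $\max(H\setminus H_0)$ to $\max H$ form at most $K$ consecutive gaps, of total length at least $Kb$. One gap therefore has length at least $b$. Let $H^+\subseteq H_0$ be the elements of $H$ above it. If $H^+\subsetneq H'\subseteq H$, then by \eqref{eq:regular} the $\prec_{H'}$-smallest element of $H'$ lies outside $H^+$. Hence $\tp(H)=\tp(H^+)=\tp(H_0)$.

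(ii) Under $\prec_{\{v\}}$, all labels up to $i-b$ precede $i$, and all labels from $i+b$ on follow it. Counting $i$ itself and excluding $v$ gives $i-b\le\sigma_v(i)\le i+b-1$.

(iii) If $r>n$, both indicators $T_v(A)$ and $T_v(\bar A)$ are $0$, and $v\le r$. If $r\le0$, both are $1$, and $v>r$. Otherwise let $H=\sigma_v^{-1}(A\cap[n])\cup\{v\}$. By (ii), $\max H\ge r-b$, so
\[
r-B+b\le\max H-Kb.
\]
A rank below $r-B$ has a label below $r-B+b$. By (i) and Lemma~\ref{lem:top}, dropping these ranks does not change $T_v$. Likewise, if $v\le r-B$, then (i) shows that $\tp(H)\ne v$. If $v>r+B$, every other label in $H$ is at most $r+b\le v-b$, so $v$ is never removed.
\end{proof}

\begin{Lem}\label{lem:count}
For $s\in\Z$, define
\[
W_v(s)=\sum_{A\subset\Z\cap(s,\infty),\ |A|=K}T_v(A),\qquad W_v^0(s)=\binom{(v-1-s)_+}{K}.
\]
If the sample is regular, then $\big|\sum_{v=1}^N\{W_v(s)-W_v^0(s)\}\big|\le\binom{2B}{K+1}$.
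\end{Lem}

\begin{proof}
For $s\ge n$, all terms vanish.

Let $s\le0$. Every set of $k+1$ labels has exactly one top element, so Lemma~\ref{lem:top} gives
\[
\sum_v\ \sum_{A\subseteq[n],\,|A|=k}T_v(A)=\binom N{k+1}=\sum_v\binom{v-1}k,\qquad0\le k\le K.
\]
Multiply by $\binom{|s|}{K-k}$, the number of ways to choose the remaining ranks in $(s,0]$, and sum over $k$. Vandermonde's identity yields $\sum_vW_v(s)=\sum_vW_v^0(s)$.

Now let $1\le s<n$. Let $\tilde W_v(s)$ be the number of sets of $K+1$ labels in $(s,N]$ whose top element is $v$. Then
\begin{equation}\label{eq:exact}
\sum_v\tilde W_v(s)=\binom{N-s}{K+1}=\sum_vW_v^0(s).
\end{equation}

Suppose first that $v>s+B$. The numbers $W_v(s)$ and $\tilde W_v(s)$ count the $K$-sets $I$ with $\tp(I\cup\{v\})=v$ that are contained, respectively, in
\[
V=\{i\ne v:\sigma_v(i)>s\}\qquad\text{and}\qquad\tilde V=\{i\ne v:i>s\}.
\]
Both $V$ and $\tilde V$ have $n-s$ elements. By Lemma~\ref{lem:local}(ii), both contain every label $i\ne v$ above $s+b$. So there is a bijection $V\to\tilde V$ that fixes these labels and maps the others to labels at most $s+b$. Since $s+b\le v-Kb$, Lemma~\ref{lem:local}(i) shows that the bijection preserves $\tp(I\cup\{v\})$. Thus $W_v(s)=\tilde W_v(s)$.

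It remains to sum over $v\le s+B$. By Lemma~\ref{lem:local}(i), a set of $K+1$ labels whose top element is at most $s+B$ has maximum below $s+B+Kb\le s+2B$. By Lemma~\ref{lem:local}(iii), $T_v(A)=1$ forces $\max A\le v+B-1$. Hence
\[
\sum_{v\le s+B}\tilde W_v(s)\le\binom{2B}{K+1},\qquad
\sum_{v\le s+B}W_v(s)\le\sum_{u=0}^{2B-1}\binom uK=\binom{2B}{K+1}.
\]
Both sums are nonnegative, so they differ by at most $\binom{2B}{K+1}$. Together with \eqref{eq:exact}, this proves the lemma.
\end{proof}

\section{Proofs of Theorems}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Condition on the unordered marked sample. By exchangeability, the test label $v$ is uniform on $[N]$. It is also independent of the cluster $A$.

\emph{Step 1: the random set realizes the signed weights.}
Suppose that the sample is regular. Let $\psi_v$ be the probability, over $A\sim\pi$, that $\C^\circ$ does not cover $v$ when $v$ is the test point. For a cluster with maximum $r$, Lemma~\ref{lem:local}(iii) gives
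\[
T_v(\{r+2B\})\le T_v(A)\le T_v(\{r-2B\}).
\]
Therefore the indicator that $\C_{\{r-2B\}}\cup(\C_{\{r+2B\}}\setminus\C_A)$ does not cover $v$ equals
\[
T_v(\{r-2B\})+T_v(\{r+2B\})-T_v(A).
\]
Summed over clusters of negative weight, the two singleton terms restore exactly the mass subtracted in \eqref{eq:pi}. Hence $\psi_v=\sum_{\text{clusters }A}\omega(A)T_v(A)$.

\emph{Step 2: coverage on regular samples.}
By Lemma~\ref{lem:weights}(ii) and the identity $T_v(A)=T_v(\bar A)$,
\[
\psi_v=\sum_{A\subset\Z,\ |A|=K}\Delta^{K-1}g(\min A)\,T_v(A)=\sum_{s\in\Z}\Delta^Kg(s)\,W_v(s).
\]
The last step uses $\Delta^{K-1}g(u)=\sum_{s<u}\Delta^Kg(s)$. The sums converge absolutely, because $g$ decays exponentially and $W_v(s)\le\binom{(n-s)_+}K$.

The same calculation applies with $\one\{\max A<v\}$ in place of $T_v(A)$. With the second identity in Lemma~\ref{lem:weights}(ii), it gives $\pr(R<v)=\sum_s\Delta^Kg(s)W_v^0(s)$. Lemmas~\ref{lem:weights}(i) and~\ref{lem:count} now imply
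\[
\Big|\frac1N\sum_{v=1}^N\{\psi_v-\pr(R<v)\}\Big|\le\frac{\eta^K}N\binom{2B}{K+1}\le\epsilon.
\]
By \eqref{eq:center}, $N^{-1}\sum_v\pr(R\ge v)=1-\alpha+\epsilon$. So on every regular sample,
\begin{equation}\label{eq:core}
1-\alpha\le\pr\{Y_{n+j}\in\C^\circ(X_{n+j})\mid\text{unordered sample}\}\le1-\alpha+2\epsilon.
\end{equation}

\emph{Step 3: passing the check implies regularity.}
Suppose that $G>(2K+4)\tau_j$, and let $i'-i\ge b$. At least $b$ of the labels $i,\dots,i'$ are training points, and their in-sample scores have range at least $G$. Under the fit to all $N$ points, the scores of $i$ and $i'$ therefore differ by at least $G-2\tau_j>2(K+1)\tau_j$. Omitting at most $K+1$ points moves each score by at most $(K+1)\tau_j$. Hence \eqref{eq:regular} holds.

\emph{Step 4: the two coverage bounds.}
On a regular sample, $\Ccal_j\supseteq\C^\circ(X_{n+j})$, so \eqref{eq:core} gives conditional coverage at least $1-\alpha$. On any other sample, Step~3 shows that the check fails whichever point is the test point. Then $\Ccal_j\supseteq\Cloo_j\supseteq\Cfull_j$, and the conditional coverage is at least $k_\alpha/N\ge1-\alpha$. This proves the lower bound.

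If $Y_{n+j}\in\Ccal_j$, then either the check fails, or the sample is regular and $Y_{n+j}\in\C^\circ(X_{n+j})$. The upper bound follows from \eqref{eq:core}.

\emph{Step 5: cost.}
The number of fits is at most $1+|A|+2\cdot\one\{\omega(A)<0\}\le K+3$, and each fit omits at most $K$ points of $\D$. Singletons have positive weight. By Lemma~\ref{lem:weights}(iii), the expected number is at most
\[
2+e^\theta\sum_{k\ge1}\frac{(k+2)\theta^k}{k!}\le2+3\theta e^{2\theta}\le2+4.5\theta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
We have $Nw=\ell/\eta\ge5\ell B$ and $w<1/8$. In particular $K\le\ell\le n/2$, $b\le n$, $4B\le N$, $\delta\le w$, and $\epsilon\le B/N\le w<\alpha$. So the algorithm is well defined, and $\tau$ is a stability bound of depth $K$.

\emph{The spacing check.}
Call a set of $\ell$ training points \emph{tight} if its in-sample scores have range at most $(2K+4)\tau$. If the check fails, there are at least $\binom b\ell$ tight sets.

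Fix $\ell$ indices and fit without them. If they form a tight set, their scores under this fit have range at most $(2K+4+2\ell)\tau\le6\ell\tau$. Given the other training points, these scores are i.i.d.\ with density at most $M$. A union bound over the choice of the smallest score shows that the set is tight with probability at most $\ell(6M\ell\tau)^{\ell-1}$. Since $b\ge2\ell$, we have $\binom n\ell/\binom b\ell\le(2n/b)^\ell$. Markov's inequality gives
\[
\pr\{G\le(2K+4)\tau\}\le\frac{2n\ell}b\Big(\frac{12Mn\ell\tau}b\Big)^{\ell-1}\le n\Big(\frac{12}{33}\Big)^{\ell-1}\le ne^{-(\ell-1)}\le\delta.
\]
The coverage bounds now follow from Theorem~\ref{thm:main}.

\emph{Location of the cluster.}
Each $L_i$ is the difference of two independent geometric variables with mean $1/\eta$. Each of these has the form $\lfloor U/\log(1+\eta)\rfloor\le2U/\eta$, with $U$ standard exponential. A sum of $K$ independent copies of $U$ exceeds $4\ell$ with probability at most $2^Ke^{-2\ell}\le e^{-\ell}$. So $L=\sum_iL_i$ satisfies
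\[
\E|L|\le2Nw,\qquad\pr(|L|>8Nw)\le2e^{-\ell}.
\]
In particular $\E|R-t|\le3Nw$. By \eqref{eq:center} and $\epsilon\le w$, we get $|\clip(t)-(1-\alpha)N|\le4Nw$. The condition on $w$ places $\clip(t)$ in $(0,N)$, so $t=\clip(t)$. Hence $|R-k_\alpha|\le|L|+4Nw+2\le|L|+6Nw$. By Lemma~\ref{lem:weights}(iii), $r=\max A$ satisfies
\begin{equation}\label{eq:anchor}
\pr(|r-k_\alpha|>14Nw)\le2e^{2\theta}e^{-\ell}\le\delta.
\end{equation}

\emph{Distance to full conformal.}
On a regular sample, Lemma~\ref{lem:local}(iii) shows that $\C^\circ$ covers the test label $v$ if $v\le r-3B$, and does not cover it if $v>r+3B$. \texttt{FullCP} covers it exactly when $v\le k_\alpha$. The two decisions therefore differ for at most $|r-k_\alpha|+6B$ labels. Since $v$ is uniform given the unordered sample and $A$,
\[
\pr(Y_{n+j}\in\Ccal_j\triangle\Cfull_j)\le2\delta+14w+6B/N\le22w.
\]

Finally, if $K=\ell$, then $2\epsilon\le(2/5)^\ell/(\ell+1)!\le5^{-\ell}\le\delta$. If also $\theta=1/5$, then $w=5\ell(\ell+2)b/N$, which has the stated order.
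\end{proof}

\subsection{Proof of Theorem \ref{thm:length}}

\begin{proof}
The constants $c_1,c_2,c_3$ below depend only on $(\alpha,p,\Lambda)$, and $c_0$ is taken sufficiently small. Let $F$ be the distribution function of $|\xi|$, and let $F_n$ be the empirical distribution function of $|\xi_1|,\dots,|\xi_n|$. Let $\mathcal E$ be the event that the spacing check passes and
\[
|r-k_\alpha|\le14Nw,\qquad\|\hat f-\mu\|_\infty\le e_n,\qquad\|F_n-F\|_\infty\le\sqrt{\ell/n}.
\]
By Theorem~\ref{thm:rate}, \eqref{eq:anchor}, and the inequality $\pr(\|F_n-F\|_\infty>x)\le2e^{-2nx^2}$ \citep{massart1990}, we have $\pr(\mathcal E^c)\le4\delta$. The event $\mathcal E$ does not involve the test point.

Work on $\mathcal E$. Every rank $u$ in $A\cup\{r-2B,r+2B,k_\alpha\}$ satisfies $|u-k_\alpha|\le15Nw$, and so lies in $[n]$. The density of $|\xi|$ is bounded away from zero near $q$, so the $u$th smallest $|\xi_i|$ is within $c_1d$ of $q$. It is also within $e_n$ of $S_{(u)}$.

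Each fit used by the algorithm changes all scores by at most $K\tau$ relative to $\hat f$. Similarly, with $x=X_{n+j}$, the set $\Cfull_j$ contains $y$ if $|y-\hat f(x)|<S_{(k_\alpha)}-2\tau$, and excludes $y$ if $|y-\hat f(x)|>S_{(k_\alpha)}+2\tau$. The choice of $b$ ensures $\max(K,2)\tau\le w$. It follows that $\Cfull_j$ and every recorded interval contain the first, and are contained in the second, of the intervals
\[
[\mu(x)\pm(q-c_2d)]\qquad\text{and}\qquad[\mu(x)\pm(q+c_2d)].
\]
The same is then true of $\Ccal_j$, under either branch of Step~3 of the algorithm. In particular, both sets have length below $\Lambda$.

Put $\chi(y)=\one\{y\in\Ccal_j\}-\one\{y\in\Cfull_j\}$ and $p_x(y)=p(y-\mu(x))$. Where $\chi(y)\ne0$, the number $|y-\mu(x)|$ is within $c_2d$ of $q$. Since $p$ is symmetric, and is positive and Lipschitz near $q$, we have $|p(q)-p_x(y)|\le c_3d\,p_x(y)$ there. Hence, on $\mathcal E$,
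\[
p(q)\big(|\Ccal_j|_\Lambda-|\Cfull_j|_\Lambda\big)=p(q)\int\chi\le\int\chi\,p_x+c_3d\int|\chi|\,p_x.
\]
Given $\D$, $A$, $X_{n+j}$ and all marks, $Y_{n+j}$ has density $p_x$. Since \texttt{FullCP} has coverage at least $1-\alpha$, Theorem~\ref{thm:rate} gives
\[
\E\Big[\one_{\mathcal E}\int\chi\,p_x\Big]\le\E\chi(Y_{n+j})+4\delta\le2\epsilon+5\delta,\qquad
\E\int|\chi|\,p_x\le22w.
\]
The event $\mathcal E^c$ contributes at most $4\Lambda\delta$ to the difference of capped lengths. Adding these bounds completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
(a) Let $X$ be uniform on $[J]$, and fix $\kappa>1$. For each $x\in[J]$, independently draw $\mu(x)\sim\mathrm{Unif}[-\kappa,\kappa]$ and $\zeta(x)\sim\mathrm{Unif}[-1,1]$. Given these tables, define two instances with i.i.d.\ data.
\begin{itemize}
\item Instance 0 has $Y=\mu(X)+\xi$ and $\hat f_E=\mu$ for every $E$.
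\item Instance 1 has $Y=\mu(X)+\zeta(X)$ and $\hat f_E(x)=\mu(x)-\tau\zeta(x)\one\{x\text{ is not a covariate in }E\}$.
\end{itemize}
Both learners are permutation-invariant and uniformly $\tau$-stable.

Average over the tables, and condition on $X_1,\dots,X_{n+1}$ being distinct. This fails with probability at most $N^2/J$. Put $V=\hat f(X_{n+1})$. All inputs of the method other than $V$ have the same law in the two instances, and are independent of $(V,Y_{n+1})$.

In both instances, $V$ has density $1/(2\kappa)$ on $[-\kappa+\tau,\kappa-\tau]$, and so falls outside this interval with probability $\tau/\kappa$. In instance~1, given any value of $V$ in this interval, $Y_{n+1}-V=(1+\tau)\zeta(X_{n+1})$ is uniform on $[-1-\tau,1+\tau]$. The conditional coverage is then at most $|\C|_\Lambda/\{2(1+\tau)\}$, because $\Lambda\ge2(1+\tau)$. Writing $\E_0$ for expectation under instance~0 and the random tables, validity in instance~1 gives
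\[
1-\alpha\le\frac{N^2}J+\frac\tau\kappa+\frac{\E_0|\C|_\Lambda}{2(1+\tau)}.
\]
Letting $J,\kappa\to\infty$ shows that $\sup\E|\C|_\Lambda\ge2(1-\alpha)(1+\tau)$ over instances of type~0. In each of them, the radius of $\Cfull_1$ is the $k_\alpha$th smallest of $n$ uniform variables on $[0,1]$. So $\E|\Cfull_1|_\Lambda=2k_\alpha/N\le2(1-\alpha)+2/N$, and (a) follows.

(b) The first learner always returns the constant $0$. The second returns $0$ on samples of size at most $n$, and $\tau$ on larger samples. Both are uniformly $\tau$-stable, and the method produces the same set $\C$ for both.

Let $q_0$ and $q_1$ be the $k_\alpha$th smallest of the $|Y_i|$ and of the $|Y_i-\tau|$, over $i\in[n]$. Then $|q_0-q_1|\le\tau$. Up to endpoints, the two full conformal sets are $[-q_0,q_0]$ and $[\tau-q_1,\tau+q_1]$. Passing from the first to the second moves both endpoints to the right, by amounts that sum to $2\tau$. If $\tau\le q_0\le1-2\tau$, their symmetric difference lies in $[-1,1]$ and has length $2\tau$, and so has probability $\tau$.

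This condition on $q_0$ holds whenever $(1-\alpha)/4\le q_0\le1-\alpha/2$. Since $q_0\to1-\alpha$ in probability, it holds with probability at least $1/2$ once $n$ is large in terms of $\alpha$. The two full conformal sets thus disagree on $Y_{n+1}$ with probability at least $\tau/2$. By the triangle inequality, $\C$ disagrees with one of them with probability at least $\tau/4$.
\end{proof}

\end{document}
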